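# A sharp dimension-free ramification bound for strongly monotone or convex quadratic problems over second-order cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without nondegeneracy and strict complementarity, the solution of a second-order cone constrained problem can move like a fractional power of the parameter. Suppose that the data are analytic and that the constraints consist of $k$ second-order cones of arbitrary dimensions and any number of scalar inequalities. We show that along an analytic parameter arc the solution is a convergent series in $t^{1/N}$ with $N\le 3^k$, and that $3^k$ is attained for every $k$. This is proved for variational inequalities with convex constraints, a Slater point and a positive definite Jacobian. It is also proved, with no constraint qualification, for least-norm solutions of convex quadratic programs with affine conic constraints. For linear problems, the first nonintegral exponent of the optimal value has denominator at most $2^k$. Consequently, exactly $\lceil\log_2N\rceil$ second-order cones, of any dimensions, are needed to represent a three-dimensional power cone whose exponent has denominator $N$.

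**MSC:** 90C31; 90C33; 14P15

**Keywords:** second-order cone; parametric variational inequality; solution mapping; Puiseux series; bilevel programming

## 1 Introduction

Consider the *bilevel program*

$$\min f(x,y)\quad\text{s.t. } y\in S(x), \tag{1}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $S(x)$ is the solution set of the lower level problem

$$\min_y\ \psi(x,y)\quad\text{s.t. } G(x,y)\in\mathcal K:=\mathcal K^{p_1}\times\dots\times\mathcal K^{p_r}. \tag{2}$$

Here $\mathcal K^p=\{(z_0,z')\in\mathbb R\times\mathbb R^{p-1}:z_0\ge\|z'\|\}$ is the *second-order cone*. Throughout, all data are real analytic, $\psi(x,\cdot)$ is convex, and $\langle\lambda,G(x,\cdot)\rangle$ is concave for each $\lambda\in\mathcal K$. The main example is $G(x,y)=A(x)y+b(x)$. Since $\mathcal K^1$ and $\mathcal K^2$ are polyhedral, we call

$$k:=\#\{j:p_j\ge3\}$$

the *number of cones*. With $F=\nabla_y\psi$ and $\Omega(x)=\{y:G(x,y)\in\mathcal K\}$, we have

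$$S(x)=\{y\in\Omega(x):\langle F(x,y),y'-y\rangle\ge0\ \ \forall y'\in\Omega(x)\}. \tag{3}$$

We also use (3) to define $S$ when $F$ is not a gradient.

Optimality conditions for (1) depend on how $S(x)$ moves with $x$. For one cone, Zhang, Wang and Sun [1], improving [2], gave a coderivative formula for $S$ under constraint nondegeneracy, strict complementarity and calmness. Lipschitzian stability of the KKT system is characterized in [3, 4], again through nondegeneracy, and [5] computes graphical derivatives without it.

In the degenerate case, first-order information does not describe the motion. Bonnans and Shapiro [6, Example 4.54] give a strongly convex problem, with one three-dimensional cone and a Slater point, whose solution moves like $t^{2/3}$. In the settings studied below, the solution along an analytic arc $x(t)$ is a series in $t^{1/N}$ for some $N$. The least such $N$ is the *ramification index*, and we ask how large it can be.

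Bounds on $N$ from the algebraic degree grow with the dimension. A single quadratic constraint in $m$ variables already gives degree $2m$ [7]. Hölder error bounds for products of second-order cones are dimension-free [8], but they bound the size of a perturbation and not the denominators of its exponents. Ramification of central paths in semidefinite programming is studied in [9, 10]. To our knowledge, no dimension-free bound on $N$ was known for (2), even for $k=1$.

We prove the following.

- For (3) with a Slater point and a positive definite Jacobian, $N\le3^k$. Only cones whose vertex is reached need to be counted (Theorem 3.1).
- For a convex quadratic objective and affine constraints, the least-norm solution has $N\le3^k$, with no constraint qualification (Theorem 3.2).
- Both bounds are attained for every $k$ (Example 3.1). With one cone, only square roots and cube roots occur, whatever the dimension.
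- For a linear objective and affine constraints, the first nonintegral exponent of the optimal value has denominator at most $2^k$, which is also sharp (Theorem 3.3).

The last result shows that the representation of three-dimensional power cones by Morenko, Vinel, Yu and Krokhmal [11] uses the fewest possible cones. Wang [12] proved this within the class of *simple* representations, which are built from inequalities $\xi\eta\ge\zeta^2$ between variables. We allow arbitrary affine maps, cone dimensions and linear inequalities.

The proof sorts the terms of a KKT path by their exponents modulo a lattice. Complementarity then yields a balance law on a finite graph, and counting spanning trees bounds the required refinement of the lattice. The graphs resemble Reznick's mediated sets [13], which are used in [12]. Related graphs arise for generic semidefinite programs over Puiseux series [14], and tree counts bound denominators for Markov chains in [15]. Our balance law needs no genericity and no restriction on the cone dimensions.

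Section 2 collects the tools. Section 3 contains the results, their proofs and examples.

## 2 Preliminaries

We write $\mathcal J_y$ for the Jacobian in $y$. A real matrix $H$, symmetric or not, is *positive definite* if $\langle z,Hz\rangle>0$ for all $z\neq0$. An *arc* is an analytic mapping $t\mapsto x(t)$ defined on a neighborhood of $0\in\mathbb R$. The *Slater constraint qualification* (SCQ) holds at $\bar x$ if $G(\bar x,\hat y)\in\operatorname{int}\mathcal K$ for some $\hat y$. Since $\mathcal K^2$ is a rotation of $\mathcal K^1\times\mathcal K^1$, we assume that no $p_j$ equals $2$.

For an integer $D\geq 1$, let $\mathcal R_D$ be the field of real series $\sum_{i\ge i_0}z_it^{i/D}$, $i_0\in\mathbb Z$, that converge for small $t>0$. Let $\mathcal R=\bigcup_D\mathcal R_D$, ordered by the sign for small $t>0$.

For a nonzero scalar or vector $z$ over $\mathcal R$, let $\operatorname{ord}z$ be its least exponent and $\operatorname{lc}z$ the corresponding coefficient. Put $\operatorname{ord}0=\infty$. Thus $z=O(t^q)$ means $\operatorname{ord}z\ge q$, and $z=o(t^q)$ means $\operatorname{ord}z>q$.

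**Definition 2.1** The *ramification index* $N(z)$ of a vector $z$ over $\mathcal R$ is the least $D$ such that all entries of $z$ lie in $\mathcal R_D$.

For fixed $D$, put $\Gamma_D=\mathbb Q/D^{-1}\mathbb Z$ and denote the class of $q\in\mathbb Q$ by $[q]$. The only subgroup of $\Gamma_D$ of order $d$ is the kernel of the natural map $\Gamma_D\to\Gamma_{dD}$.

For $\gamma\in\Gamma_D$, let $\pi_\gamma z$ be the sum of the terms of $z$ whose exponents lie in $\gamma$. The map $\pi_\gamma$ is $\mathcal R_D$-linear, and $\operatorname{ord}\pi_\gamma z\ge\operatorname{ord}z$. For $z\ne0$, equality holds exactly when $\gamma=[\operatorname{ord}z]$, and then $\operatorname{lc}\pi_\gamma z=\operatorname{lc}z$.

We use three classical results.

**Proposition 2.1** (Newton–Puiseux and Tarski–Seidenberg; see [16, 17]) *The field $\mathcal R$ is real closed. A first-order statement in the language of ordered fields, with coefficients in $\mathcal R$, holds over $\mathcal R$ if and only if it holds over $\mathbb R$ for all small $t>0$.*

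**Proposition 2.2** (Curve selection [18]) *If $\bar z$ is in the closure of a semianalytic set $Z$, there is an analytic curve $z(\sigma)$ with $z(0)=\bar z$ and $z(\sigma)\in Z$ for small $\sigma>0$.*

**Proposition 2.3** (Directed matrix-tree theorem [19]) *Let $V$ be a finite set and $o\in V$. Suppose that two edges, possibly parallel, lead from each $g\in V\setminus\{o\}$ into $V\setminus\{g\}$. Let $L$ be the matrix indexed by $V\setminus\{o\}$ with diagonal entries $2$, whose off-diagonal entry $(g,g')$ is minus the number of edges from $g$ to $g'$. Then $\det L$ is the number of ways to select one edge at each $g\ne o$ without creating a directed cycle.*

## 3 Main results

We first study vectors $s=(s_j)$ and $\lambda=(\lambda_j)$ over $\mathcal R$, split into blocks like $\mathcal K$, that satisfy

$$s\in\mathcal K,\qquad\lambda\in\mathcal K,\qquad\langle s,\lambda\rangle=0. \tag{4}$$

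Let $I=\{j:s_j\ne0,\ \lambda_j\ne0\}$. Every $j\in I$ has $p_j\ge3$, so $|I|\le k$. For every $D$ and all $\gamma,\delta\in\Gamma_D$,

$$\langle\pi_\gamma s,\pi_\delta\lambda\rangle=\sum_{j\in I}B_j(\gamma,\delta),\qquad B_j(\gamma,\delta):=\langle\pi_\gamma s_j,\pi_\delta\lambda_j\rangle. \tag{5}$$

For $j\in I$, complementarity gives $s_j=(z_0,z_1,z'')$ with $z_0^2=z_1^2+\|z''\|^2$, and $\lambda_j=\mu(z_0,-z_1,-z'')$ with $\mu>0$. After changing the sign of the second coordinate of both vectors if necessary, we have $z_0+z_1>0$.

Replace the first two coordinates of $s_j$ by their sum and difference, and those of $\lambda_j$ by half their sum and half their difference. These changes preserve $B_j$ and give

$$s_j=\alpha_j\,(1,\|v_j\|^2,v_j),\qquad\lambda_j=\beta_j\,(\|v_j\|^2,1,-2v_j), \tag{6}$$

where $\alpha_j=z_0+z_1>0$, $\beta_j=\mu\alpha_j/2>0$ and $v_j=z''/\alpha_j$. These three series do not depend on $D$. For a given $D$, define

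$$w_j=v_j-\pi_0v_j,\qquad e_j=\operatorname{ord}\big(\alpha_j\beta_j\|w_j\|^2\big),\qquad\theta_j=\Big([\operatorname{ord}\alpha_j],\ \big[\tfrac12\operatorname{ord}(\alpha_j/\beta_j)\big]\Big).$$

**Definition 3.1** A *type* is a pair $\theta=(\theta',\theta'')\in\Gamma_D^2$. It is *anchored* if $\theta'=0$ and $2\theta''=0$, and *free* otherwise. Given $e\in\mathbb Q$, the *midpoint* of $\theta$ is $g_\theta=[e/2]+\theta''$, and its *ends* are $\theta'$ and $2g_\theta-\theta'$. With $\mathbf 1_g$ the indicator function of $g\in\Gamma_D$, put

$$\nu_\theta=\mathbf 1_{\theta'}-2\cdot\mathbf 1_{g_\theta}+\mathbf 1_{2g_\theta-\theta'}.$$

There are exactly two anchored types, and each has ends $0$ and $[e]$. The next lemma removes the dimension: to leading order, a cone contributes to (5) only through its type and a positive number.

**Lemma 3.1** *Let $j\in I$. Then $\operatorname{ord}B_j(\gamma,\delta)\ge e_j$ for all $\gamma,\delta$. If $e=e_j<\infty$, then $\theta_j'\ne g_{\theta_j}$, and there is $E_j>0$ such that, for every $\gamma$, the coefficient of $t^e$ in $B_j(\gamma,[e]-\gamma)$ is $E_j\nu_{\theta_j}(\gamma)$.*

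*Proof* Drop the index $j$ and put $v^\circ=\pi_0v$. Consider the maps

$$\begin{aligned}\Phi(\xi,\eta,\zeta)&=(\xi,\ \eta-2\langle v^\circ,\zeta\rangle+\|v^\circ\|^2\xi,\ \zeta-\xi v^\circ),\\ \Psi(\xi,\eta,\zeta)&=(\xi+\langle v^\circ,\zeta\rangle+\|v^\circ\|^2\eta,\ \eta,\ \zeta+2\eta v^\circ).\end{aligned}$$

Their coefficients lie in $\mathcal R_D$, so they commute with every $\pi_\gamma$. Expanding shows that $\langle\Phi z,\Psi \tilde z\rangle=\langle z,\tilde z\rangle$. Applied to the first and second vector in (6), respectively, they replace $v$ by $w$. Hence

$$B(\gamma,\delta)=\pi_\gamma(\alpha)\,\pi_\delta(\beta\|w\|^2)-2\langle\pi_\gamma(\alpha w),\pi_\delta(\beta w)\rangle+\pi_\gamma(\alpha\|w\|^2)\,\pi_\delta(\beta).$$

Each of the three products has order at least $\operatorname{ord}(\alpha\beta\|w\|^2)$, which proves the first assertion.

Now let $e$ equal this order and let $\delta=[e]-\gamma$. The three products contain a term $t^e$ exactly when $\gamma$ equals, respectively,

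$$[\operatorname{ord}\alpha]=\theta',\qquad[\operatorname{ord}\alpha+\operatorname{ord}w]=g_\theta,\qquad[\operatorname{ord}\alpha+2\operatorname{ord}w]=2g_\theta-\theta'.$$

In each case the coefficient of the product is $E=\operatorname{lc}\alpha\cdot\operatorname{lc}\beta\cdot\|\operatorname{lc}w\|^2>0$. Finally, $g_\theta-\theta'=[\operatorname{ord}w]\ne0$ because $\pi_0w=0$. $\square$

When such contributions balance, a bounded refinement of the exponent lattice merges the types involved.

**Lemma 3.2** *Let $e\in\mathbb Q$, and let $\Theta$ be a finite nonempty set of types with $\theta'\ne g_\theta$ for all $\theta\in\Theta$. Suppose that $E_\theta>0$ and that*

$$\nu=\sum_{\theta\in\Theta}E_\theta\nu_\theta$$

*vanishes outside $\{0,[e]\}$. Then there are an integer $d\ge2$ and a nonempty set $T\subseteq\Theta$ such that all types in $T$ have the same image $\theta^*$ in $\Gamma_{dD}^2$, and the following hold.*

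(a) *If $\nu=0$, then $d\le2^{|T|-1}$.*

(b) *If $\nu\ne0$, then $d\le2^{|T|}$, $e\in(dD)^{-1}\mathbb Z$, and $\theta^*$ is anchored.*

(c) *If $T$ consists of $u$ free types and $\ell\ge1$ anchored types, then $u\ge1$ and $d\le2^{u+\ell}-\ell\,2^{\ell-1}$.*

*Proof* *Step 1: the graph.* For each $\theta\in\Theta$, draw two edges of weight $E_\theta$ from $g_\theta$ to the ends of $\theta$. There are no loops, and $\nu(g)$ is the inflow minus the outflow at $g$.

The values of $\nu$ sum to zero. So if $\nu\ne0$, then $[e]\neq0$ and $\nu=E(\mathbf 1_o-\mathbf 1_{o'})$ with $E>0$ and $\{o,o'\}=\{0,[e]\}$. In that case add a *return edge* $o\to o'$ of weight $E$. Inflow now equals outflow at every vertex. Since all weights are positive, every connected component is strongly connected.

If $\nu\ne0$, let $V$ be the component containing the return edge. If $\nu=0$, let $V$ be any component and $o$ any of its vertices. Put $T=\{\theta\in\Theta:g_\theta\in V\}$. Every vertex has an outgoing edge, so every vertex except possibly the tail of the return edge is a midpoint. Therefore $T\neq\emptyset$ and

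$$|V|\le|T|+1,\qquad\text{with }|V|\le|T|\text{ if }\nu=0. \tag{7}$$

*Step 2: the refinement.* Let $d$ be the order of the subgroup of $\Gamma_D$ generated by $\{g-o:g\in V\}$. Since $|V|\ge2$, we have $d\ge2$.

At each $g\in V\setminus\{o\}$, choose a type that supplies the first edge of a shortest directed path to $o$, and keep its two edges $g\to g^\pm$. Then

$$2(g-o)-(g^+-o)-(g^--o)=0.$$

The matrix of these relations is the matrix $L$ of Proposition 2.3. Selecting the first edges of the shortest paths creates no cycle, so $\det L\ge1$. Our subgroup is thus a quotient of a group of order $\det L$, and

$$d\le\det L\le2^{|V|-1}. \tag{8}$$

The set $V$ maps to a single point of $\Gamma_{dD}$. For $\theta\in T$, both $\theta'$ and $[e/2]+\theta''$ belong to $V$, so all types in $T$ have the same image $\theta^*$.

If $\nu\ne0$, then $0,[e]\in V$. Hence $[e]$, $\theta'$ and $2\theta''=2g_\theta-[e]$ all map to zero. Together with (7) and (8), this proves (a) and (b).

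*Step 3: anchored types.* Let $\ell\ge1$. The edges of an anchored type end in $\{0,[e]\}$, and its midpoint lies outside this set. That midpoint has an incoming edge, which must therefore belong to a free type. So $u\ge1$.

If $|V|\le|T|$, then (8) gives $d\le2^{u+\ell-1}$. This implies (c), because $\ell\le2\le2^u$.

Otherwise $|V|=|T|+1$. Then the return edge is the only edge leaving $o$, and every other vertex is the midpoint of exactly one type. In particular, all edges of $V$ except the return edge were kept in Step 2, and $o'$ is a free midpoint.

Let $g$ be an anchored midpoint. A shortest directed path from $o'$ to $g$ does not pass through $o$, whose only outgoing edge leads to $o'$. Nor does it pass through another anchored midpoint, whose edges lead to $o$ and $o'$. Hence there is a selection of edges at the $u$ free midpoints under which the walk from $o'$ first leaves the free midpoints at $g$. Different anchored midpoints require different selections.

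Completing such a selection by the edge $g\to o'$ creates a cycle, and there are $2^{\ell-1}$ such completions. So at least $\ell2^{\ell-1}$ of the $2^{u+\ell}$ selections contain a cycle. Now (c) follows from (8) and Proposition 2.3. $\square$

A cone may take part in many successive refinements. The next lemma bounds their total cost.

**Lemma 3.3** *Let $s,\lambda$ satisfy (4), let $y\in\mathcal R^m$, and let $H$ be a real positive definite matrix. Suppose that for every $D$ with $w:=y-\pi_0y\ne0$,*

$$\langle\pi_\gamma s,\pi_\delta\lambda\rangle=\langle\pi_\gamma w,H\pi_\delta w\rangle+o(t^{2\operatorname{ord}w})\qquad\text{for all }\gamma,\delta\in\Gamma_D\setminus\{0\}. \tag{9}$$

*Then $N(y)\le3^{|I|}$.*

*Proof* Introduce an extra index $0$ with $\theta_0=(0,0)$. Assign the cost $1$ to the type $(0,0)$, the cost $4/3$ to the other anchored type, and the cost $3$ to every free type. Let $W(D)$ be the product of the costs of the *distinct* types among $\theta_j$, $j\in I\cup\{0\}$. Then $W(D)\ge1$ and $W(1)\le3^{|I|}$. We claim:

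$$\text{if }y\notin\mathcal R_D^m,\text{ then }d\,W(dD)\le W(D)\text{ for some integer }d\ge2. \tag{10}$$

Starting from $D=1$ and applying (10) repeatedly increases $D$ while preserving $D\,W(D)\le3^{|I|}$. The process must stop, with $y\in\mathcal R_D^m$ and $D\le3^{|I|}$. It therefore suffices to prove (10).

Put $e_0=2\operatorname{ord}w$ and $E_0=\frac12\langle\operatorname{lc}w,H\operatorname{lc}w\rangle>0$. Let $e$ be the minimum of $e_j$ over $I\cup\{0\}$, and let $J$ be the set of indices attaining it. If $0\in J$, then $g_{\theta_0}=[\operatorname{ord}w]\ne0=\theta_0'$.

Take $\gamma\notin\{0,[e]\}$ and $\delta=[e]-\gamma$ in (9). The coefficient of $t^e$ on the right is zero if $0\notin J$. If $0\in J$, it is $2E_0\mathbf 1_{[e/2]}(\gamma)=-E_0\nu_{\theta_0}(\gamma)$. By (5) and Lemma 3.1, we obtain the balance law

$$\nu(\gamma):=\sum_{j\in J}E_j\nu_{\theta_j}(\gamma)=0\qquad\text{for all }\gamma\notin\{0,[e]\}.$$

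Group equal types and apply Lemma 3.2. Let $T$ contain $u$ free and $\ell$ anchored types; in all cases $u\geq 1$.

Passing from $\Gamma_D$ to $\Gamma_{dD}$ increases the cost of no type. Hence $W(D)/W(dD)$ is at least the product of the costs in $T$ divided by the cost of $\theta^*$. If $\ell\ge1$, then $\theta^*$ costs no more than the cheapest anchored type in $T$. This gives the following bounds.

| Case | Upper bound on $d$ | Lower bound on $W(D)/W(dD)$ |
|---|---|---|
| $\ell=0,\ \nu=0$ | $2^{u-1}$ | $3^{u-1}$ |
| $\ell=0,\ \nu\ne0$ | $2^u$ | $\frac34\cdot3^u$ |
| $\ell=1$ | $2^{u+1}-1$ | $3^u$ |
| $\ell=2$ | $4(2^u-1)$ | $4\cdot3^{u-1}$ |

In each row the first bound is at most the second for every integer $u\ge1$. This proves (10). $\square$

We now apply Lemma 3.3 to the solution mapping (3).

**Theorem 3.1** *Let $\bar y\in S(\bar x)$. Assume that SCQ holds at $\bar x$ and that $\mathcal J_yF(\bar x,\bar y)$ is positive definite. Put*

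$$k_0=\#\{j:p_j\ge3,\ G_j(\bar x,\bar y)=0\}\le k.$$

*Then, for every arc with $x(0)=\bar x$ and all small $t>0$, the set $S(x(t))$ has a unique point $y(t)$ near $\bar y$. Moreover, $y(t)$ is a convergent series*

$$y(t)=\bar y+\sum_{i\ge1}y_i\,t^{i/N}\qquad\text{with }N\le3^{k_0}.$$

*Proof* *Step 1: a KKT path over $\mathcal R$.* Choose a closed ball $U$ about $\bar y$ on which $F(x,\cdot)$ is strongly monotone for all $x$ near $\bar x$. By SCQ and convexity, $\Omega(x)\cap U$ is nonempty near $\bar x$ and is continuous in $x$ at $\bar x$. The variational inequality on this compact convex set therefore has a unique solution, which tends to $\bar y$ as $x\to\bar x$. For $x$ near $\bar x$ this solution is interior to $U$, so it is the unique point of $S(x)\cap U$.

If $G_j(\bar x,\bar y)$ is a nonzero boundary point of $\mathcal K^{p_j}$, replace the block $G_j=(G_{j0},G_j')$ by the scalar constraint $G_{j0}-\|G_j'\|\ge0$. This function is concave in $y$ and analytic near $(\bar x,\bar y)$. The replacement preserves $\Omega$ and SCQ.

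Put $\mathcal L(x,y,\lambda)=F(x,y)-\mathcal J_yG(x,y)^T\lambda$. By SCQ, each solution near $(\bar x,\bar y)$ has a multiplier satisfying $\mathcal L(x,y,\lambda)=0$ and (4), with $s=G(x,y)$. For a Slater point $\hat y$, concavity gives

$$\langle\lambda,G(x,\hat y)\rangle\le\langle F(x,y),\hat y-y\rangle,$$

so these multipliers are uniformly bounded.

The semianalytic set of KKT triples $(t,y,\lambda)$ with $t>0$ thus has a point $(0,\bar y,\bar\lambda)$ in its closure. Apply Proposition 2.2 and invert $t=t(\sigma)$. We obtain $y(t)$ and a multiplier $\lambda(t)\to\bar\lambda$ as vectors over $\mathcal R$. Blocks that are inactive at $(\bar x,\bar y)$ have $\lambda_j=0$, so $|I|\le k_0$.

*Step 2: verification of (9).* The matrix $H=\mathcal J_y\mathcal L(\bar x,\bar y,\bar\lambda)$ is positive definite, because $\langle\bar\lambda,G(\bar x,\cdot)\rangle$ is concave.

Fix $D$, put $y^\circ=\pi_0y$, and suppose that $w=y-y^\circ\ne0$. Then $q=\operatorname{ord}w>0$. The values $F^\circ$, $G^\circ$, $A^\circ$ of $F$, $G$, $\mathcal J_yG$ at $(x(t),y^\circ)$ have entries in $\mathcal R_D$. Taylor expansion of $G$ and $\mathcal L$ in $y$ gives

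$$s=G^\circ+A^\circ w+O(t^{2q}),\qquad(A^\circ)^T\lambda=F^\circ+Hw+o(t^q).$$

For nonzero $\gamma$ and $\delta$ it follows that

$$\pi_\gamma s=A^\circ\pi_\gamma w+O(t^{2q}),\qquad(A^\circ)^T\pi_\delta\lambda=H\pi_\delta w+o(t^q).$$

Also $\pi_\delta\lambda=o(1)$, since $\lambda$ is bounded and $\delta\ne0$. Pairing the first equation with $\pi_\delta\lambda$ and using the second yields (9). Lemma 3.3 completes the proof. $\square$

For quadratic problems, both SCQ and strong convexity can be dropped. The solutions may then be nonunique or unbounded as $t\downarrow0$, and multipliers need not exist.

**Theorem 3.2** *Let*

$$\psi(x,y)=\tfrac12\langle y,Q(x)y\rangle+\langle c(x),y\rangle,\qquad G(x,y)=A(x)y+b(x),$$

*where $Q(x)$ is symmetric positive semidefinite for all $x$. Let $x(t)$ be an arc with $S(x(t))\ne\emptyset$ for small $t>0$. Then the least-norm element $y(t)$ of $S(x(t))$ belongs to $\mathcal R^m$, and $N(y)\le3^k$.*

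*Proof* Along the arc the data lie in $\mathcal R_1$, so $y\in\mathcal R^m$ by Proposition 2.1. Fix a real vector $b^+\in\operatorname{int}\mathcal K$. For $\rho,\varepsilon>0$, let $y_{\rho,\varepsilon}$ solve

$$\min_y\ \tfrac12\langle y,Qy\rangle+\langle c,y\rangle+\tfrac\rho2\|y\|^2\quad\text{s.t. }Ay+b+\varepsilon b^+\in\mathcal K. \tag{11}$$

For real data, $\lim_{\rho\downarrow0}\lim_{\varepsilon\downarrow0}y_{\rho,\varepsilon}$ is the least-norm solution. The inner limit follows from coercivity and uniqueness, and the outer limit is Tikhonov regularization. These limit statements are first-order, so they also hold over $\mathcal R$.

Every positive element of $\mathcal R$ exceeds some integer power of $t$. We can therefore choose $\rho=t^{2M}$ and then $\varepsilon=t^{M'}$, with positive integers $M,M'$, so that $\tilde y=y_{\rho,\varepsilon}$ agrees with $y$ to any prescribed order. Finitely many terms of $y$ already have least common denominator $N(y)$. So we may arrange that $N(y)$ divides $N(\tilde y)$.

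The Hessian of (11) is positive definite for small $t\ne0$ of either sign. The pivots of its $LDL^T$ factorization over $\mathcal R_1$ therefore have even order and positive leading coefficient, so they are squares in $\mathcal R_1$. Thus the Hessian equals $C^TC$, with $C$ invertible over $\mathcal R_1$.

The substitution $z=Cy+C^{-T}c$ preserves ramification indices and turns (11) into

$$\min\ \tfrac12\|z\|^2\quad\text{s.t. }s=\tilde Az+\tilde b\in\mathcal K,$$

with $\tilde A,\tilde b$ over $\mathcal R_1$. This problem has a Slater point over $\mathcal R$. By Proposition 2.1, its solution satisfies $z=\tilde A^T\lambda$ and (4) for some $\lambda$ over $\mathcal R$.

For any $D$ and nonzero $\gamma,\delta\in\Gamma_D$,

$$\langle\pi_\gamma s,\pi_\delta\lambda\rangle=\langle\tilde A\pi_\gamma z,\pi_\delta\lambda\rangle=\langle\pi_\gamma z,\pi_\delta z\rangle.$$

This is (9) for $z$, with $H$ the identity. Hence $N(y)\le N(\tilde y)=N(z)\le3^k$. $\square$

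The next example shows that both theorems are sharp for every $k$. It chains together copies of [6, Example 4.54].

**Example 3.1** Let $n=1$, put $\xi_0=x$, and consider

$$\min\ \sum_{j=1}^k\Big(\xi_j+\tfrac12\xi_j^2+\tfrac12\eta_j^2\Big)\quad\text{s.t. }(\xi_j+\eta_j,\ \xi_j-\eta_j,\ 2\xi_{j-1})\in\mathcal K^3,\quad j=1,\dots,k.$$

The Hessian is the identity, the constraint matrix is constant, and SCQ holds at every $x$. The constraints say that $\xi_j,\eta_j\ge0$ and $\xi_j\eta_j\ge\xi_{j-1}^2$.

Let $x=t>0$. The feasible point $\xi_j=\eta_j=t$ has value $O(t)$, so the solution tends to zero. At the solution, $\xi_j>0$ and $\eta_j=\xi_{j-1}^2/\xi_j$. Eliminating the $\eta_j$ and differentiating in $\xi_j$ gives

$$\eta_j^2=\xi_j+\xi_j^2+2\eta_{j+1}^2,\qquad\eta_{k+1}:=0.$$

Thus $\eta_k^2\sim\xi_k$, where $\sim$ means that the ratio tends to one. If $\eta_{j+1}^2\sim\xi_{j+1}$, then $\xi_{j+1}\sim\xi_j^{4/3}=o(\xi_j)$, and hence $\eta_j^2\sim\xi_j$.

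By downward induction, $\xi_j\sim\xi_{j-1}^{4/3}$ for all $j$. Therefore

$$\xi_k\sim t^{4^k/3^k},$$

and the ramification index is exactly $3^k$.

For a single cone, as in [1], we obtain the complete list of orders below one.

**Corollary 3.1** *Let $k=1$ in Theorem 3.1 or 3.2, and suppose that $y(t)$ has a finite limit $\bar y$. Then one of the following holds:*

(a) *$\|y(t)-\bar y\|\sim Ct^q$, with $C>0$ and $q\in\{\frac13,\frac12,\frac23\}$;*

(b) *$y(t)=\bar y+th+O(t^{4/3})$ for some $h\in\mathbb R^m$.*

*In the setting of Theorem 3.2, all three values of $q$ occur, and $4/3$ cannot be increased.*

*Proof* The alternative follows from $N(y)\le3$. Example 3.1 with $k=1$ gives $q=2/3$ along $x=t$, and a remainder of exact order $4/3$ along $x=t^2$. Minimizing $(y-1)^2$ subject to $y^2\le t$ gives $y=t^{1/2}$. Minimizing $t\xi+\frac12t^2\eta^2$ subject to $\xi\eta\ge t^2$ and $\xi,\eta\ge0$ gives $(\xi,\eta)=(t^{5/3},t^{1/3})$. $\square$

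**Remark 3.1** Monotonicity alone is not enough in Theorem 3.1, as $F(x,y)=y^5-x$ shows. In Theorem 3.2, semidefiniteness is needed on both sides of $t=0$: minimizing $\xi^2+t\eta^2$ subject to $\xi\eta\ge1$ and $\xi,\eta\ge0$ gives $\xi=t^{1/4}$ with one cone.

For a linear objective, the balance law also detects the optimal value, and this gives a second sharp bound.

**Theorem 3.3** *Let $\psi(x,y)=\langle c(x),y\rangle$ and $G(x,y)=A(x)y+b(x)$. Suppose that the infimum $\varphi(t)$ of (2) along an arc is finite for small $t>0$. Then $\varphi\in\mathcal R$. If $\varphi$ has a nonintegral exponent, the least such exponent $q$ has denominator at most $2^k$. This bound is attained for every $k\geq1$.*

*Proof* Proposition 2.1 gives $\varphi\in\mathcal R$. Add the linear constraints $|y_i|\le t^{-M}$, and then relax all constraints as in (11) with $\varepsilon=t^{M'}$. For real data, the optimal value converges to the original infimum when first the relaxation vanishes and then the box grows.

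As in the proof of Theorem 3.2, we can therefore choose $M,M'$ so that $\varphi$ changes only by $o(t^q)$. Neither $k$ nor $q$ changes. The new feasible set is bounded and has a Slater point. So we may assume that (4) holds over $\mathcal R$ with

$$s=Ay+b,\qquad A^T\lambda=c,\qquad\varphi=\langle c,y\rangle.$$

For any $D$ and $\gamma\ne0$, it follows that

$$\sum_{j\in I}B_j(\gamma,\delta)=\langle\pi_\gamma y,\pi_\delta c\rangle=\begin{cases}0,&\delta\ne0,\\ \pi_\gamma\varphi,&\delta=0.\end{cases} \tag{12}$$

Let $\tau(D)$ be the number of distinct types among $\theta_j$, $j\in I$. Starting from $D=1$, we maintain the inequality $D\,2^{\tau(D)}\le2^k$. If $q\in D^{-1}\mathbb Z$, we are done.

Otherwise, (12) with $\gamma=[q]$ and $\delta=0$, together with Lemma 3.1, shows that $e:=\min_{j\in I}e_j\le q$. Put $\nu=\sum_{e_j=e}E_j\nu_{\theta_j}$. By (12), $\nu$ vanishes outside $\{0,[e]\}$. Moreover, if $[e]\ne0$, then $\nu([e])$ is the coefficient of $t^e$ in $\varphi$.

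If $e<q$, the minimality of $q$ gives $\nu(\gamma)=0$ for all $\gamma\ne0$. Since the values of $\nu$ sum to zero, $\nu=0$. Lemma 3.2(a) then gives

$$2\le d\le2^{|T|-1},\qquad\tau(dD)\le\tau(D)-|T|+1.$$

We replace $D$ by $dD$, which preserves the inequality. This can happen only finitely many times.

If $e=q$, then $\nu\ne0$. Lemma 3.2(b) gives $q\in(dD)^{-1}\mathbb Z$ with $dD\le D\,2^{\tau(D)}\le2^k$, as required.

For sharpness, minimize $-y_k$ subject to $y_1^2\le t$ and $y_j^2\le y_{j-1}$ for $j=2,\dots,k$. The value is $-t^{1/2^k}$. $\square$

A *representation with $k$ cones* of a set $P$ is a description $P=\{z:\exists y,\ Ay+Bz+b\in\mathcal K\}$. The cone dimensions, the number of auxiliary variables and the number of linear inequalities are unrestricted.

**Corollary 3.2** *Let $\kappa_1,\dots,\kappa_n$ be positive rationals with sum one and least common denominator $N\ge2$. Every representation of the power cone*

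$$P=\{(\xi,\zeta)\in\mathbb R_+^n\times\mathbb R:\ |\zeta|\le\xi_1^{\kappa_1}\cdots\xi_n^{\kappa_n}\}$$

*has at least $\lceil\log_2N\rceil$ cones. For $n=2$, this is the exact minimum.*

*Proof* The integers $N\kappa_i$ have greatest common divisor one. Hence there are integers $a_i$ such that $q=\sum_ia_i\kappa_i$ has denominator $N$. Adding the same integer to every $a_i$, we may take all $a_i\geq0$.

In a representation with $k$ cones, fix $\xi_i=t^{a_i}$ and minimize $\zeta$. The value is $-t^q$, so $N\le2^k$ by Theorem 3.3. For $n=2$, a representation with $\lceil\log_2N\rceil$ copies of $\mathcal K^3$ and linear inequalities is constructed in [11]; see also [12]. $\square$

**Remark 3.2** Along a bounded solution path in Theorem 3.1 or 3.2, the upper level objective $f(x(t),y(t))$ is also a series in $t^{1/N}$ with $N\le3^k$. Its first nonconstant term decides whether the objective of (1) decreases along the path.

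Terms beyond first order are needed even in the nondegenerate case, and the sufficiency assertion of [1, Theorem 3.2] does not hold as stated. Take

$$f=y,\qquad\psi=\tfrac12y^2,\qquad G(x,y)=(1,\ (1+x^2)y-2,\ 0)\in\mathcal K^3.$$

Then $S(x)=\{1/(1+x^2)\}$, so $(0,1)$ is a strict maximizer in (1). At this point SCQ, nondegeneracy and strict complementarity hold. The KKT system is strongly regular, which gives the calmness assumed in [1]. Nevertheless, in the notation of [1], condition (23) there holds with $u=0$ and $w=\bar\lambda=(-1,-1,0)$. None of our proofs relies on [1].

## 4 Conclusion

For strongly monotone problems under SCQ, and for least-norm solutions of convex quadratic problems without any constraint qualification, the largest ramification index of a solution path is exactly $3^k$. It does not depend on the number of variables, the number of scalar inequalities or the cone dimensions. For linear problems, the same method gives the sharp bound $2^k$ for the first nonintegral exponent of the value, and hence the exact number of cones needed for three-dimensional rational power cones. The expansions hold along each analytic arc; we do not claim that their coefficients or radii of convergence are uniform over arcs.
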